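# A Short Proof of the Dichotomy for Discrete Prediction Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Piccolboni and Schindelhauer showed that every finite prediction game is of one of two kinds. Either the player can keep the expected regret over $T$ rounds within $O(T^{3/4}(\ln T)^{1/2})$, or the adversary can force regret $\Omega(T)$ with probability $1/2$. The standard proofs decompose the adversary's mixed strategies into polytopes and use the connectivity of their adjacency graph.

We replace this geometry by one application of the intermediate value theorem. The rest of the proof needs only second moments. It is self-contained, allows an adaptive adversary, and gives the better (and known) rate $O(T^{2/3})$. A separate short calculation recovers the stated bound for the original algorithm.

## 1 Introduction

A seller who posts a price learns whether the customer bought, but not what the customer would have paid. Can the seller still earn nearly as much as the best fixed price would have earned? Piccolboni and Schindelhauer [PS00, Theorem 3] settled all finite questions of this kind. When the feedback determines the relevant differences between losses in a linear way, their General Algorithm has sublinear regret. Otherwise no algorithm does.

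Cesa-Bianchi, Lugosi and Stoltz [CBLS06] lowered the regret to $O(T^{2/3})$, relying on [PS00] for the reduction of a general game. The dichotomy later became part of a classification into four rates [BFPRS14, LS19a]. The simplest treatment we know is that of Lattimore and Szepesvári [LS20a, Chapter 37], [LS20b]; see also [LS19b]. Like the original, it attaches to each action the polytope on which that action is optimal and sorts these polytopes by dimension. It then uses the fact that the full-dimensional ones are connected through common facets. Loss estimates are added along paths of this graph and passed to exponential weights, against an oblivious adversary. Kirschner, Lattimore and Krause [KLK20] state observability without a graph, in a linear stochastic model whose classification, as they note, does not imply the finite one.

Our proof uses no polytopes, dimensions or paths. We sort the actions by what can be *estimated*, rather than by where they are optimal. Let $J$ be the set of actions whose loss can be estimated relative to a best response to the uniform distribution. If $J$ always contains an optimal action, the player competes with $J$. If not, then on a segment leaving the uniform distribution an optimal action in $J$ ties with one outside $J$, and any such tie gives linear regret. Dominated, degenerate and duplicate actions need no separate treatment.

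The other ingredients have earlier sources. The span of the feedback indicators, the subtraction of a reference column and the two indistinguishable distributions come from [PS00], whose connectivity proof also follows a segment. Importance weighting with uniform exploration comes from [ACBFS95]. Our player uses the regret matching rule of Hart and Mas-Colell [HMC00], analyzed by Blackwell's argument [Bla56]. Rules of this type were run on estimates in [HMC01] and, under partial monitoring, in [KP17]. Regret matching spares us the learning rate and all exponential inequalities.

Section 2 fixes the notation. Section 3 gives the player's strategy and Section 4 the adversary's; together they prove the dichotomy. Section 5 states it and also verifies the bound for the particular algorithm of [PS00]. Section 6 concludes.

## 2 The Model

A game consists of a loss function $\ell:[R]\times[K]\to[0,1]$ and a feedback function $f$ on $[R]\times[K]$, with $K\ge2$. Both sides know these functions and the horizon $T$, and both may randomize privately. Round $t$ runs as follows.

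1. The adversary, knowing all earlier moves, picks an outcome $y_t\in[R]$.
2. The player, knowing only its own earlier actions and feedback, picks an action $g_t\in[K]$.
3. The player is told $f_t=f(y_t,g_t)$.

The regret is the random variable

$$\mathrm{Reg}=\max_{j\in[K]}\sum_{t=1}^T\bigl(\ell(y_t,g_t)-\ell(y_t,j)\bigr).$$

Let $L_j=\ell(\cdot,j)\in\mathbb R^R$. An action $j$ is a *best response* to a distribution $q$ on $[R]$ if it minimizes $q\cdot L_j$. The maximum above is attained by any best response to the empirical distribution of the outcomes.

We write $\|\cdot\|$ for the Euclidean norm and $x^+$ for the coordinatewise positive part of $x$. If random vectors $X_t$ are adapted to a filtration $(\mathcal F_t)$ and $\mathbf E\|X_t\|^2\le\sigma^2$, then

$$\mathbf E\Bigl\|\sum_{t=1}^T\bigl(X_t-\mathbf E[X_t\mid\mathcal F_{t-1}]\bigr)\Bigr\|^2\le\sigma^2T, \tag{1}$$

because the cross terms vanish and centering does not increase a second moment.

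## 3 The Basic Algorithm

Let $V\subseteq\mathbb R^R$ be the span of the indicator vectors of the sets $\{y:f(y,g)=v\}$, over all actions $g$ and feedback values $v$. It contains the constant vectors. Fix a best response $b$ to the uniform distribution $u$, and put

$$J=\{j\in[K]: L_j-L_b\in V\}.$$

In particular $b\in J$. The two kinds of games are separated by the following condition.

> **(C)** Every distribution on $[R]$ has a best response in $J$.

By the definition of $V$, for each $j\in J$ there are numbers $w_j(g,v)$ with

$$\sum_{g=1}^K w_j(g,f(y,g))=\ell(y,j)-\ell(y,b)\qquad\text{for all }y. \tag{2}$$

Let $B=\max|w_j(g,v)|$. The algorithm is shown in Figure 1.

> **FeedMatch**
>
> Set $\gamma:=\min(1,KT^{-1/3})$ and $S_0:=0\in\mathbb R^J$. For $t=1,\dots,T$:
>
> 1. Let $p_t$ be the distribution on $J$ proportional to $S_{t-1}^+$, or the point mass at $b$ if $S_{t-1}^+=0$.
> 2. Draw $g_t\in[K]$ from $\hat p_t(g):=(1-\gamma)p_t(g)+\gamma/K$, where $p_t=0$ outside $J$.
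> 3. For $j\in J$ set $\hat x_t(j):=w_j(g_t,f_t)/\hat p_t(g_t)$.
> 4. For $j\in J$ set $\hat r_t(j):=p_t\cdot\hat x_t-\hat x_t(j)$, and let $S_t:=S_{t-1}+\hat r_t$.

Figure 1: Regret matching on estimated losses.

**Theorem 1** *If (C) holds, then against every adversary FeedMatch satisfies*
$$\mathbf E[\mathrm{Reg}]\le(1+4B)KT^{2/3}.$$

**Proof:** We may assume $\gamma=KT^{-1/3}$, since otherwise the bound exceeds $T$. Condition on the earlier rounds and on $y_t$. By (2), the conditional mean of $\hat r_t(j)$ is

$$r_t(j)=\sum_{i}p_t(i)\,\ell(y_t,i)-\ell(y_t,j).$$

The vector $\hat r_t$ has at most $K$ coordinates, each of absolute value at most $2B/\hat p_t(g_t)$. Hence

$$\mathbf E\|\hat r_t\|^2\le\mathbf E\sum_{g=1}^K\frac{4B^2K}{\hat p_t(g)}\le\frac{4B^2K^3}{\gamma}=:\sigma^2.$$

By (C), some best action in hindsight lies in $J$. Drawing from $\hat p_t$ instead of $p_t$ adds at most $\gamma$ to the expected loss of a round. With $M=\sum_t(r_t-\hat r_t)$ we therefore have

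$$\mathbf E[\mathrm{Reg}]\le\gamma T+\mathbf E\max_{j\in J}\sum_t r_t(j)\le\gamma T+\mathbf E\max_{j\in J}S_T(j)+\mathbf E\|M\|. \tag{3}$$

Since $p_t\cdot\hat r_t=0$, the vectors $S_{t-1}^+$ and $\hat r_t$ are orthogonal. Also $S_t\le S_{t-1}^++\hat r_t$ coordinatewise, so

$$\|S_t^+\|^2\le\|S_{t-1}^++\hat r_t\|^2=\|S_{t-1}^+\|^2+\|\hat r_t\|^2.$$

Thus $\mathbf E\|S_T^+\|^2\le\sigma^2T$, and (1) gives $\mathbf E\|M\|^2\le\sigma^2T$. Each of the last two terms of (3) is therefore at most $\sigma\sqrt T=2BKT^{2/3}$. ■

## 4 Applications and Limits

Under full information, and under the seller's threshold feedback $f(y,g)=[y\ge g]$ with $K=R$, the space $V$ is all of $\mathbb R^R$. Under bandit feedback $f=\ell$, it contains every $L_j$. In these games $J=[K]$, so Theorem 1 applies.

We now show that when (C) fails, no algorithm succeeds. The following lemma contains all the geometry we need.

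**Lemma 1** *If (C) fails, there are distributions $m,q_+,q_-$, actions $a_+,a_-$ and a constant $c\in(0,1]$ such that:*

1. *both $a_+$ and $a_-$ are best responses to $m$;*
2. *for every action $g$, the feedback $f(y,g)$ has the same law for $y\sim q_+$ as for $y\sim q_-$;*
3. *for every action $g$, the numbers $d_\pm(g)=q_\pm\cdot(L_g-L_{a_\pm})$ satisfy $d_+(g)+d_-(g)\ge2c$.*

**Proof:** Let $q$ have no best response in $J$. The continuous function

$$x\longmapsto\min_{j\in J}x\cdot L_j-\min_{j\notin J}x\cdot L_j$$

is at most $0$ at $u$ and positive at $q$. So it vanishes at some $m=(1-\lambda)u+\lambda q$ with $0\le\lambda<1$. All coordinates of $m$ are positive, and $m$ has best responses $a_+\in J$ and $a_-\notin J$.

By the definition of $J$, we have $L_{a_-}-L_{a_+}\notin V$. Choose $\nu\perp V$ with

$$2c:=\nu\cdot(L_{a_-}-L_{a_+})>0.$$

The coordinates of $\nu$ sum to zero, so after scaling $\nu$ down, $q_\pm=m\pm\nu$ are distributions and $c\le1$. Claim 2 holds because $\nu$ is orthogonal to every feedback indicator. Finally,

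$$d_+(g)+d_-(g)=m\cdot(L_g-L_{a_+})+m\cdot(L_g-L_{a_-})+2c\ge2c.\qquad■$$

A single coin toss between $q_+$ and $q_-$ would give linear regret with probability $1/2-o(1)$. To reach $1/2$ itself, the adversary borrows the gambler's habit of following a lost bet with a larger one.

**Theorem 2** *If (C) fails, there is one adversarial strategy against which every algorithm has*
$$\mathrm{Reg}\ge c^2T/3-4\sqrt T$$
*with probability greater than $1/2$.*

**Proof:** To *bet* on a block $I$ of consecutive rounds, the adversary picks a fresh uniform sign $s$ and draws the outcomes in $I$ independently from $q_s$. The bet is *won* if $\sum_{t\in I}d_s(g_t)\ge c|I|$.

Condition on everything before the block. By Lemma 1(2) and induction on $t$, the player's actions and feedback in $I$ have the same joint law for both signs, so they are independent of $s$. By Lemma 1(3), for each sequence of actions at least one sign wins. Hence the bet is won with conditional probability at least $1/2$.

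Let $\tau=\lfloor cT/3\rfloor$. The adversary bets on the first $\tau$ rounds. After a win it draws all remaining outcomes independently from $m$. After a loss it bets on the remaining $T-\tau$ rounds. Some bet is won with probability at least $3/4$.

Let $\pi_t$ be the distribution used in round $t$, and put $D(a)=\sum_t\pi_t\cdot(L_{g_t}-L_a)$. If the first bet is won with sign $s$, then $D(a_s)\ge c\tau$, since the later terms are nonnegative by Lemma 1(1). If the second is won with sign $s$, then

$$D(a_s)\ge-\tau+c(T-\tau)\ge cT-2\tau\ge\tau\ge c\tau.$$

For fixed $a$, apply (1) to $X_t=\ell(y_t,g_t)-\ell(y_t,a)\in[-1,1]$, conditioning on the earlier rounds, $\pi_t$ and $g_t$. By Chebyshev's inequality, $\sum_tX_t<D(a)-3\sqrt T$ has probability at most $1/9$. We exclude this event for $a=a_+$ and for $a=a_-$. With probability at least $3/4-2/9>1/2$, we then have

$$\mathrm{Reg}\ge c\tau-3\sqrt T\ge c^2T/3-4\sqrt T.\qquad■$$

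Condition (C) is also necessary for sublinear regret in expectation. A single bet on all $T$ rounds is an oblivious strategy, and since the actions are independent of $s$, it gives $\mathbf E[\mathrm{Reg}]\ge\mathbf E\sum_td_s(g_t)\ge cT$.

## 5 The Dichotomy and the General Algorithm

**Theorem 3** *In every finite prediction game, one of the following holds.*

- *Some algorithm has expected regret $O(KT^{2/3})$, and hence $O(T^{3/4}(\ln T)^{1/2}\max(K,R^{1/2}))$, against every adversary.*
- *Some adversarial strategy forces regret $\Omega(T)$ on every algorithm with probability at least $1/2$.*

**Proof:** Apply Theorem 1 if (C) holds and Theorem 2 if it fails. ■

As in [PS00, Theorem 2], the constant in the upper bound is linear in the size of the estimation coefficients.

The statement in [PS00] names a specific algorithm in the first case. The dichotomy does not depend on that choice, but we now check that this algorithm also meets the bound whenever (C) holds.

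We first recall it. An action $j$ is *exploitable* if, for some distribution, all best responses have the loss vector $L_j$. The General Algorithm plays $n\le K+R$ *copies* of actions. Copy $k$ stands for action $h(k)$, and every action has a copy. The algorithm builds two $R\times n$ matrices.

- Column $F'_k$ is zero or the indicator of a feedback value of $h(k)$. The nonzero columns form a basis of $V$.
- For a fixed exploitable action $e$, column $L'_k$ is $L_{h(k)}-L_e$ if $h(k)$ is exploitable. Otherwise it is constant, equal to the largest entry of $L_{h(k)}-L_e$.

It then solves $F'G=L'$. Let $\rho$ be the difference between the largest and the smallest of the products $F'_{yk}G_{ki}$. Since $F'$ has a zero entry, $\rho$ bounds their absolute values. In round $t$ the algorithm draws a copy $k_t$ from $\hat p_t=(1-\gamma)p_t+\gamma/n$, where

$$p_t(i)\propto\exp\Bigl(-\eta\sum_{t'<t}\hat x_{t'}(i)\Bigr),\qquad \hat x_t(i)=\frac{F'_{y_tk_t}G_{k_ti}}{\hat p_t(k_t)},\qquad \gamma=\frac{(n\ln T)^{1/2}}{T^{1/4}},\qquad\eta=\frac{\gamma}{n\rho\sqrt T}.$$

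This is the update analyzed in [PS00, Lemma 6]. Figure 3 of that paper omits the minus sign and the rescaling of the estimates.

**Theorem 4** *If (C) holds, then $G$ exists, and for $T\ge3$ the General Algorithm satisfies*
$$\mathbf E[\mathrm{Reg}]\le2(1+\rho)\gamma T+2\rho KT^{3/4}=O\bigl((1+\rho)\,T^{3/4}(\ln T)^{1/2}\max(K,R^{1/2})\bigr).$$

**Proof:** By (C), every exploitable action has the same loss vector as a member of $J$. So all columns of $L'$ lie in $V$, and $G$ exists.

The distributions at which no two different loss vectors tie are dense, and their best responses are exploitable. By continuity and finiteness, every distribution has an exploitable best response. Let $P$ consist of one copy of each exploitable action. Since $L'_k\ge L_{h(k)}-L_e$, with equality for $k\in P$,

$$\mathrm{Reg}\le\max_{j\in P}\sum_t(L'_{y_tk_t}-L'_{y_tj}).$$

We may assume $\rho>0$, since otherwise $L'=0$, and $\gamma\le1$, since otherwise the bound exceeds $T$. In particular $n\le T$.

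Define $\hat r_t,r_t,S_T,M$ as in Section 3, with the losses $L'$ and with coordinates in $P$. The identity $F'G=L'$ makes $r_t$ the conditional mean of $\hat r_t$. The entries of $L'$ lie in $[-1,1]$, so (3) holds with $P$ in place of $J$ and $2\gamma T$ in place of $\gamma T$. It remains to bound its last two terms.

Let $W_t=\sum_i\exp(-\eta\sum_{t'\le t}\hat x_{t'}(i))$. We have $|\eta\hat x_t(i)|\le T^{-1/2}$, and $\exp(-z)\le1-z+z^2$ for $|z|\le1$. Hence

$$\ln(W_t/W_{t-1})\le-\eta\,p_t\cdot\hat x_t+1/T.$$

Summing, with $W_0=n$ and $\ln W_T\ge-\eta\sum_t\hat x_t(j)$, gives

$$S_T(j)\le(1+\ln n)/\eta\le(2\ln T)/\eta=2\rho\gamma T.$$

A row of $F'$ has at most one nonzero entry per action, and $|P|\le K$. Therefore $\mathbf E\|\hat r_t\|^2\le4\rho^2K^2n/\gamma$. Since $n/\gamma=\gamma\sqrt T/\ln T\le\sqrt T$, inequality (1) gives $\mathbf E\|M\|\le2\rho KT^{3/4}$. ■

Theorems 2 and 4 together give Theorem 3 of [PS00] in its original form.

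## 6 Conclusion and Open Problems

The dichotomy comes down to whether the actions that can be compared with one reference action always include an optimal one. The lower bound needs only a tie at a distribution of full support. It does not matter whether that tie lies on a facet, which is why the adjacency graph can be dropped.

Our argument does not distinguish games with regret $\Theta(\sqrt T)$ from those with regret $\Theta(T^{2/3})$. We leave open whether that part of the classification has an equally short proof.
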